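\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\ad}{\operatorname{ad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf
Crossing a hypersurface with a transversal Lie bracket:\\ the worst case number of switches is quadratic
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If a Lie bracket of length $k$ of a smooth symmetric system is transversal to a hypersurface, the system can cross the hypersurface by an amount of order $t^k$ in time $t$. The classical trajectory that does so may have $3\cdot2^{k-1}-3$ switches. We prove that fewer than $2k(k-1)$ switches always suffice for $k\geq2$, whatever the dimension and the number of controls, and that in the worst case the quadratic growth cannot be improved. We also determine what is lost by switching less. For smooth hypersurfaces whose shortest transversal bracket has length $k$, and for $k\leq h\leq 2k-2$, the worst case number of switches needed to cross by an amount of order $t^h$ is $k+(2k-h)^2$, up to absolute constant factors. The upper bounds use explicit controls whose switching times come from a regular polygon. The lower bounds hold for all piecewise constant controls.
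\end{abstract}

\section{Introduction}

Let $\sigma:\R^n\to\R^{n\times m}$ be of class $C^\infty$, with columns $\sigma_1,\dots,\sigma_m$. This paper deals with the symmetric system
\begin{equation}\label{eqsys}
\dot x_t=\sigma(x_t)a_t,\qquad x_0\in\R^n,\qquad |a_t|\leq1 .
\end{equation}
Controls are piecewise constant. A control has \emph{$N$ arcs} if its domain splits into at most $N$ intervals on which it is constant, so that it switches at most $N-1$ times. We call it \emph{bang-bang} if its values are among the coordinate vectors $\pm e_1,\dots,\pm e_m$.

The target is ${\bf T}=\{x:u(x)\leq u(\bar x)\}$, where $u$ is at least $C^1$ and $\nabla u(\bar x)\neq0$. We say that $\bf T$ is \emph{attainable at $\bar x$ with order $h$ and $N$ arcs} if, for some constant $C$, every $x$ close to $\bar x$ can be steered to $\bf T$ in time at most
$$C|x-\bar x|^{1/h}$$
by a control with $N$ arcs, which may depend on $x$. This is a quantitative form of small time local attainability. Estimates of this kind govern the H\"older regularity of the minimum time function, see \cite{bcd,bfs,so3}.

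The standard sufficient condition is that some iterated Lie bracket of the $\sigma_i$ is not orthogonal to $\nabla u$ at $\bar x$. We call such a bracket \emph{transversal}, and we say that $\bar x$ has \emph{type $k$} if the shortest transversal bracket has length $k$. The fields $\sigma_i$ themselves have length one. At a point of type $k$ the target is attainable with order $k$, as one sees by following the bracket with an iterated commutator of flows. For $k=2$ this takes three switches, and Soravia \cite{so1} showed that a single switch is enough if the aim is only to cross the hypersurface. For long brackets the cost is much more serious. The commutator associated with
$$[\sigma_1,[\sigma_2,\dots,[\sigma_{k-1},\sigma_k]\dots]]$$
has $3\cdot2^{k-1}-2$ arcs, and there are systems where all transversal brackets have this shape, see Example \ref{exnested}.

Here we find the true order of growth of this cost. Let $\cN(k,h)$ be the least $N$ such that, for all $n,m$, all $\sigma,u$ of class $C^\infty$ and all points $\bar x$ of type $k$, the target is attainable at $\bar x$ with order $h$ and $N$ arcs. We prove in Theorem \ref{thm2} that there are absolute constants $C_1,C_2>0$ such that
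\begin{equation}\label{eqlaw}
C_1\big(k+(2k-h)^2\big)\leq\cN(k,h)\leq C_2\big(k+(2k-h)^2\big),\qquad k\geq2,\quad k\leq h\leq2k-2.
\end{equation}
Thus the natural order $h=k$ costs quadratically many switches, while linearly many switches can guarantee only an order $2k-O(\sqrt k)$. The systems that give the lower bound have about $k/2$ controls. Even with two controls, order $k$ may require a constant times $k^2/(\log k)^3$ switches (Theorem \ref{thm3}).

A quadratic upper bound also holds for targets that are only $C^1$, with no assumption on the shorter brackets (Theorem \ref{thm1}). In that result the numerical factor in the estimate of the minimum time, which is exponential in $k$ for the classical commutator, becomes $8k^2$. A version for targets of any codimension follows (Corollary \ref{corcodim}). The idea is to give up following a prescribed bracket. We construct short trajectories whose directions are linear combinations of brackets of length $k$, and we show that these combinations span all brackets of that length. One of them must then be transversal.

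Attainability has been studied since the first order condition of Petrov, and we refer to \cite{bcd,so3} for its history. The second order theory with one switch is developed in \cite{so1,so2}. Bardi, Feleqi and Soravia \cite{bfs} derive H\"older estimates from transversal brackets of any length, under weak regularity, by means of the classical commutators. The length of these commutators appears as the switch-number of a bracket in Aronna, Motta and Rampazzo \cite{amr}. Soravia \cite{so3} gives conditions of any order in terms of the Hamiltonians of a given sequence of vector fields. Our question is how long that sequence has to be. Gauthier and Kawski \cite{gk} respond to the exponential growth of the number of switches by using sinusoidal controls instead.

On the algebraic side, short closed polygons in free nilpotent groups were studied by Falbel and Koseleff \cite{fk}, and Keren \cite{ke} proves that a nontrivial element of the $k$-th term of the lower central series of a free group has at least $2k$ syllables. These works concern the existence of one nontrivial motion of high order, whereas we need enough motions to span all brackets. Lotter and Prei{\ss} \cite{lp} describe the span of the $k$-th order terms of all paths with $N$ segments. There the lower order terms are not required to cancel, and $k$ segments suffice. The cancellation that we use comes from quantum control. For a product of two exponentials, Lemma \ref{lempoly} is equivalent to the universality of Uhrig's decoupling sequence \cite{uh}, proved by Yang and Liu \cite{yl}, and the general case is closely related to the time dependent version of Pasini and Uhrig \cite{pu}. We give a short direct proof. Lemma \ref{lemproj}, which yields the spanning property, is a real counterpart of the Lie projection that Klyachko built from complex roots of unity, see \cite{kl,re}.

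We write ${}^tA$ for the transpose of a matrix and $[f,g]=Dg\,f-Df\,g$ for the bracket of two vector fields. The letter $C$ denotes constants that may change from line to line.

\section{Preliminaries}

This section collects the standard expansions that reduce our problem to algebra.

\subsection{Estimates of trajectories}

For a vector field $f$ and a function $v$ we put $H_fv=\nabla v\cdot f$, as in \cite{so3}. Then $H_{[f,g]}=H_fH_g-H_gH_f$.

\begin{prop}\label{proptaylor}
Let $f_1,\dots,f_N$ and $v$ be smooth. Let $\Phi(s,x)$ be the point reached from $x$ by following $f_1$ for the signed time $s_1$, then $f_2$ for the signed time $s_2$, and so on. Then $\Phi$ is smooth near $s=0$ and
$$\partial_{s_1}^{\alpha_1}\cdots\partial_{s_N}^{\alpha_N}\,v(\Phi(s,x))\big|_{s=0}=H_{f_1}^{\alpha_1}\cdots H_{f_N}^{\alpha_N}v(x).$$
\end{prop}
\begin{proof}
Each derivative in $s_N$ replaces $v$ by $H_{f_N}v$. Take these derivatives first, set $s_N=0$, and use induction on $N$.
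\end{proof}

\subsection{Higher order Hamiltonians}

We work with formal power series in noncommuting letters $X_1,\dots,X_m$, and $[A]_d$ denotes the part of degree $d$ of a series $A$. Let $\cL_d$ be the span of the iterated commutators of $d$ letters, which we also call brackets of length $d$. It is spanned by the nested ones, $\ad X_{i_1}\cdots\ad X_{i_{d-1}}X_{i_d}$. Substituting $H_{\sigma_i}$ for $X_i$ in a polynomial $A$ gives a differential operator $H_A$. If $Z\in\cL_d$, then $H_Zv=\nabla v\cdot\sigma_Z$, where $\sigma_Z$ is the corresponding combination of brackets of the $\sigma_i$.

A \emph{word} with $N$ factors is a product
$$W=e^{s_1X_{i_1}}\cdots e^{s_NX_{i_N}},\qquad s_j\in\R.$$
It encodes a bang-bang control with $N$ arcs and \emph{duration} $\sum|s_j|$, whose end point map we call $\Phi_W$. For $t\in\R$, the word $W(t)$ is obtained by multiplying every $s_j$ by $t$, so $[W(t)]_d=t^d[W]_d$. The inverse of a word is a word with the same number of factors and the same duration. Proposition \ref{proptaylor} says that $\sum_dH_{[W]_d}v(x)$ is the Taylor series of $v(\Phi_W(x))$ in $(s_1,\dots,s_N)$. By the Baker-Campbell-Hausdorff theorem, $[\log W]_d\in\cL_d$ for all $d\geq1$. For these algebraic facts see \cite{re}.

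A word $Q$ has \emph{order $k$} if $[Q]_d=0$ for $1\leq d<k$. Its \emph{leading term} is then $Z=[Q]_k$, which we allow to be zero. Since $Z=[\log Q]_k$, we have $Z\in\cL_k$. The inverse of $Q$ has order $k$ and leading term $-Z$, and any conjugate $GQG^{-1}$ has order $k$ and leading term $Z$. Applying Proposition \ref{proptaylor} to the coordinate functions we get
\begin{equation}\label{eqmove}
\Phi_{Q(t)}(x)=x+t^k\sigma_Z(x)+O(t^{k+1}),
\end{equation}
locally uniformly in $x$.

Finally, an \emph{elementary word of length $d$} is a word $e^{\epsilon_1X_{i_1}}\cdots e^{\epsilon_dX_{i_d}}$ with all $\epsilon_j=\pm1$. We have the polarization formula
\begin{equation}\label{eqpolar}
X_{i_1}\cdots X_{i_d}=2^{-d}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\,\big[e^{\epsilon_1X_{i_1}}\cdots e^{\epsilon_dX_{i_d}}\big]_d .
\end{equation}
Indeed the sum retains only the terms in which each exponential contributes an odd power, and in degree $d$ all these powers equal one.

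\section{Symmetric systems}

We now construct the controls. Fix $k\geq2$ and let $c_j=\cos(j\pi/k)$ be the abscissae of the vertices of a regular polygon with $2k$ sides. To a word $W$ we associate the word
\begin{equation}\label{eqP}
P_W=W(c_0)\,W(c_1)^{-1}\,W(c_2)\,W(c_3)^{-1}\cdots W(c_{2k-2})\,W(c_{2k-1})^{-1}.
\end{equation}

\begin{lemma}\label{lempoly}
For every word $W$, the word $P_W$ has order $k$.
\end{lemma}
\begin{proof}
We rotate the polygon. For $\phi\in\R$ and $j\in\mathbb Z$ let
$$G_j=W\big(\cos(\phi+j\pi/k)\big)^{(-1)^j},\qquad P^\phi=G_0G_1\cdots G_{2k-1}.$$
Then $G_{j+2k}=G_j$ and $P^0=P_W$. Each $\cos(\phi+j\pi/k)$ is linear in $(\cos\phi,\sin\phi)$. Hence the coefficient in $P^\phi$ of any monomial of degree $d$ is the value at $(\cos\phi,\sin\phi)$ of a homogeneous polynomial of degree $d$ in two variables.

Take $\phi=-(2l-1)\pi/(2k)$ with $l\in\{1,\dots,k\}$. For $0\leq i<k$, the indices $l+i$ and $l+2k-1-i$ have opposite parity and correspond to the angles
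$$\frac{(2i+1)\pi}{2k},\qquad 2\pi-\frac{(2i+1)\pi}{2k}.$$
Therefore $G_{l+2k-1-i}=G_{l+i}^{-1}$, and the product $G_lG_{l+1}\cdots G_{l+2k-1}$ cancels completely from the middle outwards. This product is conjugate to $P^\phi$, so $P^\phi=1$.

For $d\geq1$ our homogeneous polynomials thus vanish on $k$ distinct lines through the origin. If $d<k$ they vanish identically.
\end{proof}

The next lemma shows that the cancellation destroys none of the brackets of length $k$.

\begin{lemma}\label{lemproj}
There is a linear map $\Pi$ on the homogeneous polynomials of degree $k$ such that
$$\Pi\big([W]_k\big)=[P_W]_k\quad\mbox{for every word }W,\qquad\qquad \Pi(Z)=\frac{4k}{2^k}\,Z\quad\mbox{for every }Z\in\cL_k.$$
\end{lemma}
\begin{proof}
Consider the tensor product of $2k$ copies of our algebra, completed with respect to the total degree, and let $A^{(j)}$ be the copy of $A$ in position $j=0,\dots,2k-1$. Let $\Delta$ be the algebra morphism defined by $\Delta X_i=\sum_jX_i^{(j)}$. Copies in different positions commute. It follows that
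$$\Delta W=W\otimes\cdots\otimes W\quad\mbox{for words},\qquad\qquad\Delta Z=\sum_jZ^{(j)}\quad\mbox{for }Z\in\cL_k.$$
For even $j$ let $D_j$ be the unital morphism with $D_jX_i=c_jX_i$. For odd $j$ let $D_j$ be the unital antimorphism, reversing the order of products, with $D_jX_i=-c_jX_i$. Then $D_jW=W(c_j)^{(-1)^j}$, and induction on the length of brackets gives $D_jZ=(-1)^jc_j^kZ$ on $\cL_k$.

Define $\Pi$ by applying $\Delta$, then $D_0\otimes\cdots\otimes D_{2k-1}$, and then multiplying the $2k$ tensor factors in their order. This map is linear, preserves degrees, and sends $W$ to $P_W$. On $\cL_k$ it is the multiplication by
$$\sum_{j=0}^{2k-1}(-1)^jc_j^k=2^{-k}\sum_{l=0}^k\binom kl\sum_{j=0}^{2k-1}\zeta^{2jl}=\frac{4k}{2^k}.$$
Here $\zeta=\exp(\pi\sqrt{-1}/k)$, so that $(-1)^j=\zeta^{jk}$ and $c_j=(\zeta^j+\zeta^{-j})/2$, and only $l=0$ and $l=k$ contribute.
\end{proof}

\begin{prop}\label{propspan}
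Let $k\geq2$, let $B$ be a bracket of length $k$ and $\ell$ a linear form on $\cL_k$. There is a word $Q$ of order $k$, with at most $2k(k-1)$ factors and duration at most $2k^2$, whose leading term $Z$ satisfies
$$\ell(Z)\leq-8k\,4^{-k}\,|\ell(B)|.$$
In particular the leading terms of such words span $\cL_k$.
\end{prop}
\begin{proof}
The bracket $B$ expands into $2^{k-1}$ monomials with coefficients $\pm1$. By (\ref{eqpolar}) we can write $B=\sum_W\gamma_W[W]_k$, where $W$ runs over the elementary words of length $k$ and $\sum|\gamma_W|\leq2^{k-1}$. Lemma \ref{lemproj} gives
$$\frac{4k}{2^k}\,B=\sum_W\gamma_W[P_W]_k,$$
and each $[P_W]_k$ is in $\cL_k$ by Lemma \ref{lempoly}. Hence $|\ell([P_W]_k)|\geq8k\,4^{-k}|\ell(B)|$ for some elementary $W$.

As written in (\ref{eqP}), $P_W$ has $2k^2$ factors, each of duration at most one. At each of the $2k-1$ junctions between blocks, the two adjacent factors have the same letter and merge. The first and last factors also have the same letter, and they merge after a conjugation. This leaves at most $2k^2-2k$ factors, keeps the leading term and does not increase the duration. We take as $Q$ this word or its inverse.
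\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm1}
Let $\sigma$ be smooth and $u$ of class $C^1$. Suppose that $\beta=|\nabla u\cdot\sigma_B(\bar x)|>0$ for a bracket $B$ of length $k\geq2$. Then every $x\notin{\bf T}$ in a neighborhood of $\bar x$ is steered to $\bf T$ by a bang-bang control with $2k(k-1)$ arcs, in time at most
$$8k^2\left(\frac{u(x)-u(\bar x)}{\beta}\right)^{1/k}.$$
The control depends on $x$ only through a rescaling of time.
\end{theorem}
\begin{proof}
Apply Proposition \ref{propspan} to $\ell(Z)=\nabla u\cdot\sigma_Z(\bar x)$. By (\ref{eqmove}) and the continuity of $\nabla u$,
$$u(\Phi_{Q(t)}(x))-u(x)=t^k\big(\ell(Z)+o(1)\big)\qquad\mbox{as }(x,t)\to(\bar x,0+).$$
For $x$ close to $\bar x$ and $t$ small, the right hand side is at most $-4^{-k}\beta t^k$. With $t=4\big((u(x)-u(\bar x))/\beta\big)^{1/k}$ the end point is therefore in $\bf T$, and the duration of $Q(t)$ is at most $2k^2t$.
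\end{proof}

\begin{rem}
The word $Q$ is taken from a finite list that depends only on $k$ and on the letters of $B$. The system and the target enter only in the choice from this list. Since the controls are bang-bang, neither the linearity of (\ref{eqsys}) in $a$ nor the convexity of the control set is used. The theorem applies to any family of smooth vector fields that is closed under change of sign.
\end{rem}

For thinner targets the bound is multiplied by the codimension, and it still does not involve $n$ or $m$.

\begin{cor}\label{corcodim}
Let $U:\R^n\to\R^\mu$ be of class $C^1$, with $U(\bar x)=0$, and let $k\geq2$. Suppose that the vectors $DU\,\sigma_B(\bar x)$, where $B$ runs over the brackets of length at most $k$, span $\R^\mu$. Then every $x$ near $\bar x$ is steered to $\{U=0\}$ in time at most $C|U(x)|^{1/k}$ by a bang-bang control with $2\mu k(k-1)$ arcs.
\end{cor}
\begin{proof}
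Use Proposition \ref{propspan}, and single exponentials for brackets of length one. We find words $Q_1,\dots,Q_\mu$ of orders $k_i\leq k$, each with at most $2k(k-1)$ factors, whose leading terms $Z_i$ make the matrix $A$ with columns $DU\,\sigma_{Z_i}(\bar x)$ invertible. For $s\in\R^\mu$ let $\Psi(s,x)$ be the end point from $x$ of the word $\prod_iQ_i(|s_i|^{1/k_i})^{\operatorname{sign}s_i}$. The map $\Psi$ is continuous and, by (\ref{eqmove}),
$$U(\Psi(s,x))=U(x)+As+E(s,x),\qquad |A^{-1}E(s,x)|\leq|s|/2$$
for $(s,x)$ near $(0,\bar x)$. The map $s\mapsto-A^{-1}(U(x)+E(s,x))$ sends the closed ball of radius $2|A^{-1}U(x)|$ into itself, so it has a fixed point by Brouwer's theorem. At that point $U(\Psi(s,x))=0$, and the duration is at most $C|s|^{1/k}$.
\end{proof}

When the target is smooth, we can stop the cancellation at an order $r\leq\lceil k/2\rceil$ and produce the rest of the bracket by a conjugation.

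\begin{prop}\label{propupper}
Let $\sigma,u$ be smooth, let $\bar x$ have type $k\geq2$ and let $1\leq r\leq\lceil k/2\rceil$ be an integer. Then $\bf T$ is attainable at $\bar x$ by bang-bang controls with order $h_r=\max\{k,2(k-r)\}$ and
$$2(k-r)+\max\{1,2r(r-1)\}$$
arcs.
\end{prop}
\begin{proof}
1. The form $\ell(Z)=\nabla u\cdot\sigma_Z(\bar x)$ vanishes on $\cL_d$ for $d<k$. It does not vanish on some $\ad X_{i_1}\cdots\ad X_{i_{k-r}}B'$, with $B'$ a bracket of length $r$. Use $e^XYe^{-X}=e^{\ad X}Y$, and (\ref{eqpolar}) with $\ad X_i$ in place of $X_i$. We obtain an elementary word $G$ of length $k-r$ such that
$$\ell'(Y)=\ell\big([GYG^{-1}]_k\big),\qquad Y\in\cL_r,$$
does not vanish at $B'$. Choose a word $Q$ of order $r$, with at most $\max\{1,2r(r-1)\}$ factors, whose leading term $Z$ satisfies $\ell'(Z)=-\kappa<0$. It is provided by Proposition \ref{propspan} if $r\geq2$, and it is a single exponential if $r=1$. The word
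$$R=G(t)\,Q(\tau)\,G(t)^{-1}$$
has the required number of factors.

2. We have $R=e^\Lambda$, where
$$\Lambda=G(t)\,\log Q(\tau)\,G(t)^{-1}=\sum_{i\geq0,\;j\geq r}t^i\tau^j\Lambda_{ij},\qquad\Lambda_{ij}\in\cL_{i+j},$$
and $R-1-\Lambda$ is divisible by $\tau^{2r}$. Let $F(t,\tau)=u(\Phi_R(\bar x))-u(\bar x)$. By Proposition \ref{proptaylor}, the Taylor coefficient of $t^i\tau^j$ in $F$ is zero for $j<r$ and equals $\ell(\Lambda_{ij})$ for $r\leq j<2r$. In the latter range it vanishes if $i+j<k$, and it is $-\kappa$ for $(i,j)=(k-r,r)$. Expanding $F$ up to degree $2k-1$ we get, for $0\leq\tau\leq t$ small,
$$F(t,\tau)\leq-\kappa\,t^{k-r}\tau^r+C\big(t^{k-r+1}\tau^r+t^{k-r-1}\tau^{r+1}+\tau^{2r}+t^{2k}\big).$$

3. Put $\tau=\eta t^\gamma$, with $\gamma=\max\{1,(k-r)/r\}$ and $0<\eta\leq1$. For $t\leq1$ we have $t^{k-r}\tau^r=\eta^rt^{h_r}$, $\tau\leq\eta t$ and $\tau^{2r}\leq\eta^{2r}t^{h_r}$. Thus
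$$F\leq\eta^rt^{h_r}\big(-\kappa+C(t+\eta+\eta^r)\big)+Ct^{2k}.$$
Fix $\eta$ small. Since $h_r<2k$, we obtain $F\leq-\frac\kappa2\eta^rt^{h_r}$ for all small $t$. The functions $u\circ\Phi_R$ are Lipschitz near $\bar x$, uniformly for small $t$, hence
$$u(\Phi_R(x))-u(\bar x)\leq C|x-\bar x|-\frac\kappa2\eta^rt^{h_r}.$$
The right hand side is zero when $t$ is a suitable constant multiple of $|x-\bar x|^{1/h_r}$, and the duration of $R$ is at most $Ct$.
\end{proof}

\section{Analysis of $\cN$}

In this section we show that Proposition \ref{propupper} is sharp up to a constant factor. The reason is that, along a trajectory with few switches, a determinant coincides with a polynomial of lower degree. For integers $\rho,d\geq1$ put
$$\nu_\rho(d)=\sum_{i=0}^{d-1}\Big\lfloor\frac i\rho\Big\rfloor,\qquad\mbox{so that}\quad\nu_1(d)=\binom d2.$$
We say that a matrix valued function $A(s)$ \emph{varies with rank $\rho$} on an interval if $A(s)v$ is constant there for all $v$ in some subspace of codimension at most $\rho$. Submatrices inherit this property.

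\begin{lemma}\label{lemdet}
Let $A:[0,1]\to\R^{d\times d}$ be continuous, with operator norm at most $K$. Suppose that $[0,1]$ is divided into at most $\nu_\rho(d)$ intervals, on each of which $A$ varies with rank $\rho$. Then there is a constant matrix $V$, of norm at most $K\sqrt d$, such that
$$\det(A(s)-V)=0\qquad\mbox{for all }s\in[0,1].$$
\end{lemma}
\begin{proof}
Group the intervals into consecutive blocks $E_1,\dots,E_d$, possibly empty, so that $E_i$ contains at most $\lfloor(d-i)/\rho\rfloor$ of them. By continuity, $A(s)v$ is constant on $E_i$ for all $v$ in a subspace of codimension at most $d-i$, hence of dimension at least $i$. We can therefore choose, for $i=1,\dots,d$ in turn, a unit vector $v_i$ in this subspace that is orthogonal to $v_1,\dots,v_{i-1}$. Define $Vv_i$ as the value of $A(s)v_i$ on $E_i$, or as zero if $E_i$ is empty. Then $|Vv_i|\leq K$, and $(A(s)-V)v_i=0$ for $s\in E_i$.
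\end{proof}

We apply the lemma to the following class of systems. The state consists of a vector $y$, some of whose coordinates form a $p\times p$ matrix $M$, and of one variable $z_{IJ}$ for each pair of subsets $I,J\subset\{1,\dots,p\}$ with $|I|=|J|$. The dynamics is
\begin{equation}\label{eqdet}
\dot y=\sigma^0(y)a,\qquad\dot z_{IJ}=\det M_{IJ}\;\theta(y)\cdot a,
\end{equation}
where $M_{IJ}$ is the submatrix with rows $I$ and columns $J$, the empty determinant is one, and $\theta$ takes values in $\R^m$. We write $z$ for the variable with $|I|=p$, and take
\begin{equation}\label{equ}
u=z+\sum_{|I|=|J|<p}z_{IJ}^2,\qquad\bar x=0.
\end{equation}
We require the system to be \emph{graded}. This means that every coordinate has a positive integer weight, and that the component of each $\sigma_i$ along a coordinate of weight $w$ is a weighted homogeneous polynomial of weight $w-1$. We denote by $w_{IJ}$ the weight of $z_{IJ}$, and by $k$ the weight of $z$.

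A graded system is solved by successive integrations. Its end points are polynomials in the durations of the arcs, and its trajectories from the origin are bounded on $[0,1]$ uniformly in the control. If the time of such a trajectory is rescaled by a factor $t$, a coordinate of weight $w$ of its end point is multiplied by $t^w$.

\begin{lemma}\label{lemtype}
Suppose that some bracket $Y$ of the fields of the graded system (\ref{eqdet}) has zero $y$-components, and that its $z$-component $g$ is nonzero at a point reachable from the origin. Then the origin has type $k$ for the function (\ref{equ}).
\end{lemma}
\begin{proof}
A bracket is transversal exactly when its $z$-component is nonzero at the origin. For a bracket of length $d$ this component is homogeneous of weight $k-d$, so a transversal bracket must have length $k$. The fields $\sigma_i$ depend only on $y$. Hence $[\sigma_{i_1},[\dots,[\sigma_{i_d},Y]\dots]]$ has zero $y$-components, and its $z$-component is $H_{\sigma_{i_1}}\cdots H_{\sigma_{i_d}}g$. If all these functions, for $d\geq0$, vanished at the origin, then Proposition \ref{proptaylor} and the polynomial dependence on the durations would give $g=0$ at every reachable point.
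\end{proof}

\begin{prop}\label{proplower}
Suppose that (\ref{eqdet}) is graded and that $M$ varies with rank $\rho$ on every interval where the control is constant. Let $1\leq j\leq p$, and let $w<k$ satisfy $w_{IJ}\leq w$ whenever $|I|<j$. If the target defined by (\ref{equ}) is attainable at the origin with order $h$ and $N\leq\nu_\rho(j)$ arcs, then $h\geq2(k-w)$.
\end{prop}
\begin{proof}
Consider a trajectory from the origin on $[0,1]$ with $N$ arcs. Lemma \ref{lemdet} applies to every square submatrix $A$ of $M$ of size $d\geq j$, because $\nu_\rho(d)\geq\nu_\rho(j)$. Expanding $\det(A(s)-V)=0$, we express $\det A(s)$ as a linear combination of smaller minors of $A(s)$, the empty one included. The coefficients are minors of $V$ up to sign, so they are constant in time and bounded independently of the control. Descending from size $p$ to size $j$ we obtain
$$\det M(s)=\sum_{|I|<j}\gamma_{IJ}\det M_{IJ}(s),\qquad s\in[0,1],\qquad|\gamma_{IJ}|\leq C.$$
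Multiply by $\theta\cdot a$ and integrate. At time one this gives $|z|\leq C\sum_{|I|<j}|z_{IJ}|$. By rescaling, the end point of any trajectory from the origin with $N$ arcs and duration $t\leq1$ satisfies $|z|\leq Ct^{k-w}\sum_{|I|<j}|z_{IJ}|$. At this end point
$$u\geq\sum_{|I|<j}\big(z_{IJ}^2-Ct^{k-w}|z_{IJ}|\big)\geq-C't^{2(k-w)}.$$
Now start from the point where $z=\delta>0$ and all other coordinates are zero. Since $z$ does not appear in the dynamics, this just adds $\delta$ to $u$. Reaching the target in time $t\leq1$ with $N$ arcs therefore requires $\delta\leq C't^{2(k-w)}$. As $\delta\to0$, this is compatible with $t\leq C\delta^{1/h}$ only if $h\geq2(k-w)$.
\end{proof}

The following is the second main result.

\begin{theorem}\label{thm2}
Let $k\geq2$, let $h$ be a real number with $k\leq h\leq2k-2$, and put $r=\lceil k-h/2\rceil$. Then
$$\max\left\{\Big\lfloor\frac k2\Big\rfloor,\;\binom{\lfloor r/2\rfloor}{2}+1\right\}\leq\cN(k,h)\leq2(k-r)+\max\{1,2r(r-1)\}.$$
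In particular (\ref{eqlaw}) holds, and
$$\frac{k^2}{32}-O(k)\leq\cN(k,k)\leq\frac{k^2}2+k.$$
For each $k$, a single polynomial system with $\lfloor k/2\rfloor+1$ controls and a single quadratic function $u$ give the lower bound for all these values of $h$.
\end{theorem}
\begin{proof}
1. We have $1\leq r\leq\lceil k/2\rceil$ and $h_r\leq h$, so the upper bound follows from Proposition \ref{propupper}.

2. For the lower bound let $p=\lfloor k/2\rfloor$ and $m=p+1$. In (\ref{eqdet}) take $y=(\xi,M)\in\R^p\times\R^{p\times p}$ and
$$\dot\xi_l=a_l,\qquad\dot M_{il}=\xi_ia_l\quad(1\leq i,l\leq p),\qquad\theta\cdot a=a_{p+1}.$$
If $k$ is even, replace the equations of the first row of $M$ by $\dot M_{1l}=a_l$. The system is graded. The $\xi_l$ have weight one and the entries of $M$ have weight two, except for those of the modified row, which have weight one. Thus $w_{IJ}\leq2|I|+1$, and $z$ has weight $k$ for both parities.

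The field $Y=\sigma_{p+1}$ has zero $y$-components and $z$-component $\det M$. If we apply $e_1,\dots,e_p$ in turn from the origin, each for a unit time, we reach an upper triangular $M$ with positive diagonal. By Lemma \ref{lemtype} the origin has type $k$.

3. On an arc, $Mv$ is constant whenever $v$ is orthogonal to $(a_1,\dots,a_p)$, so $M$ varies with rank one. If a control has fewer than $p$ arcs, the same $v\neq0$ works for all of them. Starting from the point whose only nonzero coordinate is $z=\delta>0$, we then have $Mv\equiv0$, $z\equiv\delta$ and $u\geq\delta$. The target is not reached, and so $\cN(k,h)\geq p$.

Now let $j=\lfloor r/2\rfloor\leq p$. If $j\leq1$ there is nothing more to prove. Otherwise take $w=2j-1$. Since $w\leq r-1<k-h/2$, we have $h<2(k-w)$. By Proposition \ref{proplower}, order $h$ is impossible with $\nu_1(j)=\binom j2$ arcs.

The remaining statements follow from $k-h/2\leq r\leq 2k-h$, and from $r=\lceil k/2\rceil$ when $h=k$.
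\end{proof}

The exponent two persists when the number of controls is fixed.

\begin{theorem}\label{thm3}
There is an absolute constant $c>0$ with the following property. For every large $k$ there are a polynomial system with two controls, a quadratic function $u$ and a point of type $k$ at which attainability with order $k$ requires at least $c\,k^2/(\log k)^3$ arcs.
\end{theorem}
\begin{proof}
1. Let $L=\lceil\log_2k\rceil$ and $\omega=2L+1$, and write $k=\omega p+q+1$ with $\omega\leq q<2\omega$. Then $p\leq2^L$. For each string $\alpha$ of the symbols $1,2$, of length between $1$ and $L$, introduce a variable $\xi_\alpha$, and set $\xi_\emptyset=1$. Let $\psi\in\R^p$ list $p$ distinct variables $\xi_\alpha$ with $\alpha$ of length $L$. In (\ref{eqdet}) take $y=(\xi,M)$ and
$$\dot\xi_{\alpha i}=\xi_\alpha a_i,\qquad\dot M=a_1\,\psi\;{}^t\psi,\qquad\theta\cdot a=\xi_1^q\,a_2.$$
The system is graded. The weight of $\xi_\alpha$ is the length of $\alpha$, the entries of $M$ have weight $\omega$, and $w_{IJ}=\omega|I|+q+1$. On an arc, $\psi$ is a polynomial in time of degree at most $L$, so it stays in a subspace of dimension at most $L+1$. Hence $M$ varies with rank $L+1$.

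2. We claim that $\det M\neq0$ at some reachable point. From any state, apply $L$ arcs, and let $b^1,\dots,b^L\in\R^2$ be the products of their durations and control values. The final value of $\xi_{i_1\dots i_L}$ is a polynomial in $b^1,\dots,b^L$, and its part of degree one in each $b^l$ is $b^1_{i_1}\cdots b^L_{i_L}$. These monomials are distinct. Therefore no nontrivial linear combination of the components of $\psi$ vanishes for all choices with $b^1_1,\dots,b^L_1>0$. In other words, any trajectory can be continued with $a_1>0$ until $\psi$ lies outside a prescribed hyperplane through the origin. Doing this $p$ times, we get a trajectory from the origin with $a_1>0$ along which the values of $\psi$ span $\R^p$. At its end $M=\int a_1\psi\;{}^t\psi\,ds$ is positive definite.

3. The bracket $Y=(\ad\sigma_1)^q\sigma_2$ has length $q+1>\omega$, so its $y$-components vanish by homogeneity. Since $\sigma_1$ has no $z$-component, the $z$-component of $Y$ is $g=H_{\sigma_1}^q(\xi_1^q\det M)$. Along the integral curve of $\sigma_1$ through the point found in step 2 we have $\dot\xi_1=1$, so $\xi_1^q\det M$ is a polynomial in time of degree at least $q$. Thus $g$ is not identically zero on that curve, and the origin has type $k$ by Lemma \ref{lemtype}.

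4. Take $j=\lfloor p/3\rfloor$ and $w=\omega(j-1)+q+1\leq k/3+\omega$. For large $k$ we have $2(k-w)>k$. By Proposition \ref{proplower}, order $k$ requires more than
$$\nu_{L+1}(j)\geq\frac{j(j-1)}{2(L+1)}-j$$
arcs. Since $j\sim k/(6L)$, the conclusion follows.
\end{proof}

\section{Examples}

\begin{example}
For $k=2$ the numbers $c_j$ are $1,0,-1,0$. With $W=e^{X_1}e^{X_2}$, formula (\ref{eqP}) is the usual commutator $e^{X_1}e^{X_2}e^{-X_1}e^{-X_2}$. For $k=3$ and $W=e^{2X_1}e^{2X_2}$, merging factors as in Proposition \ref{propspan} gives
$$Q=e^{X_1}e^{X_2}e^{-2X_1}e^{X_2}e^{X_1}e^{-2X_2},\qquad Z=[X_1,[X_1,X_2]]+[X_2,[X_2,X_1]].$$
Changing the signs of $X_1$ and $X_2$ produces all four combinations of signs in $Z$. Hence, if a bracket of length three of two fields is transversal to a $C^1$ hypersurface, one of these four controls with five switches crosses it with order three.
\end{example}

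\begin{example}\label{exnested}
In $\R^k$ consider
$$\dot x_i=a_i\quad(1\leq i<k),\qquad\dot x_k=x_1\cdots x_{k-1}\,a_k,$$
and any smooth $u$ with $\nabla u(0)=e_k$. Brackets of length at least two commute with each other. A transversal bracket at the origin must therefore be nested, up to sign, and it must contain each of the $k$ fields exactly once. The numbers of arcs that the different constructions use to obtain order $k$ are as follows.
$$\begin{array}{l|rrrr}
k&3&5&10&20\\ \hline
\mbox{classical commutator}&10&46&1534&1572862\\
\mbox{Theorem \ref{thm1}}&12&40&180&760\\
\mbox{Proposition \ref{propupper}}&6&16&50&200
\end{array}$$
\end{example}

\begin{example}
Some individual brackets can be followed with linearly many switches. Let $k\geq2$ and
$$P=\prod_{j=0}^{2k-1}e^{c_jX_1}e^{(-1)^jX_2}e^{-c_jX_1}.$$
Repeat the proof of Lemma \ref{lempoly}, counting only the degree in $X_1$. It shows that every monomial of $P-1$ contains $X_1$ at least $k$ times. Every such monomial also contains $X_2$, since $P=1$ when $X_2=0$. Thus $P$ has order $k+1$, and its leading term is
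$$\sum_j(-1)^j\frac{c_j^k}{k!}(\ad X_1)^kX_2=\frac{4k}{2^k\,k!}(\ad X_1)^kX_2.$$
After merging factors and conjugating, we move in the direction of $(\ad\sigma_1)^k\sigma_2$ with $4k$ arcs.
\end{example}

\section{CONCLUSIONS AND FUTURE WORKS}

For smooth symmetric systems, a transversal bracket of length $k$ yields attainability of order $k$ with quadratically many switches, and some systems need that many. For smooth targets and points of type $k$, formula (\ref{eqlaw}) gives the worst case cost of every order between $k$ and $2k-2$, up to absolute constant factors.

We have not determined the exact value of $\cN(k,k)$, for which our two bounds differ asymptotically by a factor $16$. Controls that are not bang-bang may lower the upper bound, as they do for $k=2$ in \cite{so1}. We also do not know whether the factor $k^2$ in the time estimate of Theorem \ref{thm1} has the best growth. Targets that are attainable only through their curvature are outside the scope of our results. So are systems with drift, because (\ref{eqP}) runs every vector field backward as well as forward.

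\begin{thebibliography}{99}

\bibitem{amr} M. S. Aronna, M. Motta and F. Rampazzo, A higher-order maximum principle for impulsive optimal control problems, arXiv:1903.05056.

\bibitem{bcd} M. Bardi and I. Capuzzo-Dolcetta, {\it Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, Boston, 1997.

\bibitem{bfs} M. Bardi, E. Feleqi and P. Soravia, Regularity of the minimum time and of viscosity solutions of degenerate eikonal equations via generalized Lie brackets, arXiv:1907.02399.

\bibitem{fk} E. Falbel and P.-V. Koseleff, The number of sides of a parallelogram, {\it Discrete Math. Theor. Comput. Sci.} 3 (1999), no. 2.

\bibitem{gk} J.-P. Gauthier and M. Kawski, Minimal complexity sinusoidal controls for path planning, in {\it Proc. 53rd IEEE Conference on Decision and Control}, 2014.

\bibitem{ke} D. Keren, A unipotent witness: vanishing orders of word maps on SU(2) and lengths in the lower central series, arXiv:2611.28382.

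\bibitem{kl} A. A. Klyachko, Lie elements in the tensor algebra, {\it Siberian Math. J.} 15 (1974).

\bibitem{lp} F. Lotter and R. Prei{\ss}, Piecewise symmetric tensors, arXiv:2607.04712.

\bibitem{pu} S. Pasini and G. S. Uhrig, Optimized dynamical decoupling for time dependent Hamiltonians, arXiv:0910.0417.

\bibitem{re} C. Reutenauer, {\it Free Lie Algebras}, Oxford University Press, 1993.

\bibitem{so1} P. Soravia, Some results on second order controllability conditions, arXiv:1905.09585.

\bibitem{so2} P. Soravia, A degenerate elliptic equation for second order controllability of nonlinear systems, arXiv:1911.11628.

\bibitem{so3} P. Soravia, A Hamiltonian approach to small time local attainability of manifolds for nonlinear control systems, arXiv:2208.13476.

\bibitem{uh} G. S. Uhrig, Keeping a quantum bit alive by optimized $\pi$-pulse sequences, {\it Phys. Rev. Lett.} 98 (2007), 100504.

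\bibitem{yl} W. Yang and R.-B. Liu, Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation, {\it Phys. Rev. Lett.} 101 (2008), 180403.

\end{thebibliography}

\end{document}
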